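# PSEUDO-UNBIASED LIPSCHITZ ESTIMATORS OF LOW JACOBIAN RANK: A STEIN EFFECT IN THE GAUSSIAN LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *minimum-variance pseudo-unbiased low-rank estimator* (MV-PURE) of Yamada and Elbadraoui is optimal among linear estimators of rank at most $r$. This paper examines what remains of that optimality among all Lipschitz estimators whose Jacobian has rank at most $r$. We assume Gaussian noise, a model matrix of full column rank $n>r$ and an unrestricted parameter, and we measure bias by its gradient.

MV-PURE still solves the double layered problem in the worst case over the parameter. Up to additive constants and ties between eigenvalues, it is the only solution that also minimizes the worst-case spectral norm of the bias gradient.

Without this last requirement a Stein effect appears. Some estimator in the class has a strictly smaller bias gradient in Frobenius norm *and* a strictly smaller variance *at every parameter* if and only if $n-r\ge2$. Such an estimator can reproduce, on any bounded parameter set and to any accuracy, any linear estimator of unrestricted rank that beats MV-PURE in both criteria. The mean square error can be lowered everywhere at the same time if and only if, in addition, $r\ge3$.

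## 1. INTRODUCTION

Marquardt [1] stabilized least squares estimation in ill-conditioned models by discarding small singular values. Yamada and Elbadraoui [2] gave this device a statistical meaning. They first bring a low-rank matrix as close to unbiasedness as its rank permits, and then minimize the variance. The result extends both Marquardt's estimator and the Gauss-Markov estimator. Under the name MV-PURE, it was later extended to all unitarily invariant norms and linear constraints [3] and to random parameters [4], and was applied to brain imaging [5]. In this theory the competitors are matrices. Recent work on optimal rank-constrained encoder-decoder maps is also confined to linear maps [6].

A second line of work admits nonlinear estimators but imposes no rank constraint. Hero, Fessler and Usman [7] and Eldar [8] bound the variance in terms of a norm of the *bias gradient*, which for a linear estimator is the matrix used in [2]. Their bounds favor penalized least squares, and Fessler and Hero [9] showed that singular value truncation is suboptimal in this kind of trade-off. The better estimators, however, are not required to have low rank.

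Nonlinear maps have a rank too, namely that of their Jacobian [10], and a network with a layer of width $r$ has rank at most $r$. This raises three questions that do not seem to have been considered:

1. *Can a nonlinear estimator of rank $r$ beat MV-PURE in the worst case?*
2. *Does pseudo-unbiasedness with minimum variance force an estimator to be linear?*
3. *Can a nonlinear estimator of rank $r$ beat MV-PURE in both criteria at every parameter?*

The third is the nonlinear form of a question raised in [2, Sec. 2.C].

We answer them for Lipschitz estimators in the Gaussian model of full column rank. Our first goal is Theorem 1. The answer to the first question is no. The answer to the second is yes, up to an additive constant, when both the Frobenius norm (Type 1) and the spectral norm (Type 2) notions of [2] are imposed. Our second goal is Theorem 2: under Type 1 alone, the answer to the third question is yes exactly when at least two dimensions are discarded.

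## 2. PRELIMINARIES

### A. Linear model and MV-PURE

Throughout the paper,
$$y=\mathcal L\beta+\epsilon,\qquad \epsilon\sim N(0,Q),\qquad \beta\in\mathbb R^n, \tag{1}$$
where $Q\succ0$ and $\mathcal L\in\mathbb R^{m\times n}$ are known and $\operatorname{rank}\mathcal L=n$. We fix $1\le r<n$ and put $k:=n-r$.

Let $C:=(\mathcal L^tQ^{-1}\mathcal L)^{-1}$. The Gauss-Markov estimator is $\Phi_{gm}:=C\mathcal L^tQ^{-1}$, and
$$z:=\Phi_{gm}y\sim N(\beta,C).$$
Let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $C$, and put $v_*:=\gamma_1+\dots+\gamma_r$.

**Problem 1** ([2]) *Minimize $\operatorname{tr}(\Phi Q\Phi^t)$ subject to $\Phi\in\arg\min_{\operatorname{rank}X\le r}\|X\mathcal L-I\|_F$.*

Suppose that $\operatorname{rank}A\le r$, and let $P$ be the orthogonal projection onto an $r$-dimensional subspace containing the range of $A$. Then
$$\|A-I\|_F^2=k+\|A-P\|_F^2,\qquad \|A-I\|_2\ge1,\qquad \operatorname{tr}(PC)\ge v_*, \tag{2}$$
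the last by Ky Fan's principle. The solutions to Problem 1 are thus the matrices $P\Phi_{gm}$ with $\operatorname{tr}(PC)=v_*$. This equality means that $P$ projects onto the span of orthonormal eigenvectors for $\gamma_1,\dots,\gamma_r$. We call each solution an MV-PURE. It is unique if $\gamma_r<\gamma_{r+1}$, and it is Marquardt's estimator if $Q=\sigma^2I$.

### B. Bias gradient and variance

For a Lipschitz estimator $T:\mathbb R^m\to\mathbb R^n$, define
$$\mu_T(\beta):=E\,T(y),\qquad R_T(\beta):=D\mu_T(\beta),\qquad v_T(\beta):=E\|T(y)-\mu_T(\beta)\|^2 .$$
The mean square error is $J_T(\beta):=v_T(\beta)+\|\mu_T(\beta)-\beta\|^2$. The bias gradient is $R_T-I$, which equals $\Phi\mathcal L-I$ when $T(y)=\Phi y$.

The map $\mu_T$ is smooth and Lipschitz, and
$$\|T(\mathcal L\beta)-\mu_T(\beta)\|\le M:=\operatorname{Lip}(T)\,E\|\epsilon\|. \tag{3}$$
Differentiating the Gaussian density gives $R_TC=E[T(y)(z-\beta)^t]$. Hence, for every $A\in\mathbb R^{n\times n}$,
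$$E\|T(y)-\mu_T-A(z-\beta)\|^2=v_T-2\operatorname{tr}(R_TCA^t)+\operatorname{tr}(ACA^t). \tag{4}$$
The choice $A=R_T$ yields the Cramér-Rao bound
$$v_T\ge\operatorname{tr}(R_TCR_T^t). \tag{5}$$

### C. Rank of a nonlinear estimator

Let $\mathcal T_r$ be the class of all Lipschitz $T:\mathbb R^m\to\mathbb R^n$ with $\operatorname{rank}DT\le r$ almost everywhere. No bound is placed on the Lipschitz constant. The class contains every composition of a Lipschitz encoder $\mathbb R^m\to\mathbb R^r$ with a Lipschitz decoder $\mathbb R^r\to\mathbb R^n$.

**Remark 1** The matrix $R_T=E[DT(y)]\mathcal L$ is an average of low-rank matrices and can have rank larger than $r$, so (2) does not apply to it. Some regularity of $T$ is needed. Rounding $z$ to a fine grid gives an estimator with $DT=0$ almost everywhere and $R_T$ uniformly close to $I$. □

## 3. NONLINEAR PSEUDO-UNBIASED LOW-RANK ESTIMATION

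We extend Problem 1 to $\mathcal T_r$ by taking the worst case over $\beta$ in both layers.

**Problem 2**
$$\begin{array}{ll}\textit{Minimize}&\sup_\beta v_T(\beta)\\ \textit{subject to}&T\in\mathcal S_1:=\arg\min_{X\in\mathcal T_r}\ \sup_\beta\|R_X(\beta)-I\|_F .\end{array}$$

**Remark 2** Define $\mathcal S_2$ in the same way with the spectral norm. Following [2], we call the members of $\mathcal S_i$ *pseudo-unbiased of Type $i$*. Among linear estimators, Type 1 implies Type 2 by (2), and Type 2 alone admits the zero estimator. Type 2 therefore adds nothing to Problem 1, but it will be decisive for Problem 2. □

The following lemma replaces the rank bound that $R_T$ lacks.

**Lemma 1** *For every $T\in\mathcal T_r$, the closed convex hull of $\{R_T(\beta):\beta\in\mathbb R^n\}$ contains a matrix of rank at most $r$.* □

**Theorem 1** *(Optimality and characterization of MV-PURE) Assume the model (1).*

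*(a) An estimator $T\in\mathcal T_r$ belongs to $\mathcal S_1$ if and only if $\|R_T-I\|_F^2\le k$ everywhere. It belongs to $\mathcal S_2$ if and only if $\|R_T-I\|_2\le1$ everywhere. Every MV-PURE solves Problem 2, whose value is $v_*$.*

*(b) If $T\in\mathcal S_1\cap\mathcal S_2$ and $v_T(\beta)\le v_*$ for all $\beta$, then $T$ is an MV-PURE plus a constant vector.* □

We say that $T$ *improves on MV-PURE* if
$$\|R_T(\beta)-I\|_F^2<k\quad\text{and}\quad v_T(\beta)<v_*\qquad\text{for all }\beta\in\mathbb R^n .$$
The linear estimator $A\Phi_{gm}$ does so exactly when $A$ lies in the open convex set
$$\mathcal U:=\{A\in\mathbb R^{n\times n}:\ \|A-I\|_F^2<k,\ \operatorname{tr}(ACA^t)<v_*\}.$$
By (2), every matrix in $\mathcal U$ has rank larger than $r$.

**Theorem 2** *(Stein effect) Assume the model (1).*

*(a) Some $T\in\mathcal T_r$ improves on MV-PURE if and only if $n-r\ge2$.*

*(b) Let $n-r\ge2$, $A\in\mathcal U$ and $\delta>0$, and let $B\subset\mathbb R^n$ be bounded. There is a smooth $T\in\mathcal T_r$ that improves on MV-PURE and satisfies*
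$$E\|T(y)-A\Phi_{gm}y\|^2\le\delta\qquad\text{for all }\beta\in B .$$

*(c) Fix an MV-PURE $\Phi$. Some $T\in\mathcal T_r$ improves on MV-PURE and also satisfies $J_T(\beta)<J_\Phi(\beta)$ for all $\beta$ if and only if $n-r\ge2$ and $r\ge3$.* □

**Remark 3**

(a) The gain on a bounded set can be large. If $C=\sigma^2I$, then $A=(r/n)I$ lies in $\mathcal U$, and $A\Phi_{gm}$ has variance $(r/n)v_*$. By Theorem 1(a), neither gain can be bounded away from zero on all of $\mathbb R^n$.

(b) Theorem 2(b) is best possible. By (5), an improving estimator has $R_T(\beta)\in\mathcal U$ for each $\beta$. At that $\beta$ it is no better, in either criterion, than the linear estimator $R_T(\beta)\Phi_{gm}$.

(c) The effect differs from James-Stein shrinkage [11] of the retained coordinates, and it occurs even for $r=1$. An estimator with a linear encoder or a linear decoder of rank $r$ has $\operatorname{rank}R_T\le r$, so by (2) it cannot improve on MV-PURE.

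(d) For $n-r\ge2$, the proof gives improving estimators with $\sup_\beta\|R_T-I\|_2$ arbitrarily close to 1. The Type 2 bound in Theorem 1(b) then cannot be relaxed by any positive amount. □

## 4. PROOFS

The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $\beta$.

### A. Proofs of Lemma 1 and Theorem 1(a)

The rank constraint enters through the following consequence of Brouwer degree theory.

**Lemma 2** *Let $T\in\mathcal T_r$, and let $\Omega\subset\mathbb R^{r+1}$ be a compact convex neighborhood of $0$. Let $\sigma:\Omega\to\mathbb R^n$ be continuous, let $\pi:\mathbb R^n\to\mathbb R^{r+1}$ be affine, and put $F(x):=\pi(T(\mathcal L\sigma(x)))$. Then $F(x)=-\lambda x$ for some $x\in\partial\Omega$ and $\lambda\ge0$. In particular, $\|F(x)-x\|<\|x\|$ cannot hold on all of $\partial\Omega$.*

*Proof.* Suppose that there is no such pair $(x,\lambda)$. By compactness, this remains true after a small uniform change of $F$. We may therefore take $\sigma$ smooth.

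Put $F_\xi(x):=\pi(T(\mathcal L\sigma(x)+\xi))$. For small $\xi\in\mathbb R^m$ and small $w\in\mathbb R^{r+1}$, the linear homotopy from $F_\xi-w$ to the identity has no zero on $\partial\Omega$. So $F_\xi-w$ has a zero in $\Omega$. Thus $F_\xi(\Omega)$ has positive measure for all small $\xi$.

By Fubini's theorem and the chain rule, for almost every $\xi$ the Lipschitz map $F_\xi$ has $\det DF_\xi=0$ almost everywhere. The area formula then shows that $F_\xi(\Omega)$ is a null set, a contradiction. □

*Proof of Lemma 1.* Let $\mathcal C$ be the closed convex hull. The maps $x\mapsto\mu_T(jx)/j$, $j=1,2,\dots$, are uniformly Lipschitz and their derivatives lie in $\mathcal C$. A subsequence converges locally uniformly to a Lipschitz map $\nu$. The derivatives converge weakly-$*$, so $D\nu\in\mathcal C$ almost everywhere. Choose a point of differentiability $x_0$ with $A:=D\nu(x_0)\in\mathcal C$.

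If $\operatorname{rank}A>r$, there are matrices $U,V$ with $UAV=I_{r+1}$. On the unit ball of $\mathbb R^{r+1}$, put
$$F(x):=\tau^{-1}U\left[j^{-1}T\big(j\mathcal L(x_0+\tau Vx)\big)-\nu(x_0)\right].$$
Take $\tau>0$ small, and then $j$ large in the subsequence. By (3), $\|F(x)-x\|<1$ on the ball, contrary to Lemma 2. □

*Proof of Theorem 1(a).* Let $T\in\mathcal T_r$, and let $A$ be given by Lemma 1. By convexity, $\sup_\beta\|R_T-I\|\ge\|A-I\|$ in every norm. By (2), the two first-layer minima are at least $\sqrt k$ and $1$. Every MV-PURE attains both.

If $T\in\mathcal S_1$, then (2) forces $A$ to be an orthogonal projection of rank $r$. Convexity and (5) give
$$v_*\le\operatorname{tr}(ACA^t)\le\sup_\beta\operatorname{tr}(R_TCR_T^t)\le\sup_\beta v_T .$$
Every MV-PURE has variance $v_*$. □

### B. Proof of Theorem 1(b)

Write $\mu=\mu_T$. We first confine $\mu$ to a bounded neighborhood of an $r$-dimensional subspace. If its transverse part were not constant, $T$ would be nearly affine in two distant regions, at two different transverse heights. A cylinder joining those regions would violate Lemma 2.

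*Step 1: the range of $\mu$.* Since $\|D\mu-I\|_2\le1$, the continuous map $\mu$ is monotone, hence maximal monotone. We use the following facts, obtained from Minty's theorem and from [12, Théorème 2.2] applied to $\mu^{-1}$:

- The closure $\mathcal R$ of the range of $\mu$ is convex.
- For $\tau>0$, the map $\mu+\tau I$ is a homeomorphism of $\mathbb R^n$.
- The maps $\mu\circ(\mu+\tau I)^{-1}$ are nonexpansive and converge pointwise on $\mathcal R$ to the identity as $\tau\to0$. The convergence is therefore uniform on compact subsets.

Suppose that $\mathcal R$ contains an $(r+1)$-dimensional ball $\{x_0+Vx:\|x\|\le\rho\}$, where $V^tV=I_{r+1}$ and $\rho>M$. Take $\sigma(x)=(\mu+\tau I)^{-1}(x_0+Vx)$ and $\pi(w)=V^t(w-x_0)$. For small $\tau$, (3) gives $\|F(x)-x\|<\rho$, contrary to Lemma 2. So $\mathcal R$ contains no such ball.

By John's theorem, the intersection of $\mathcal R$ with a large closed ball contains an ellipsoid whose $n$-fold dilate covers that intersection. At most $r$ semiaxes of this ellipsoid exceed $M$. Choose an $r$-dimensional subspace containing their directions. Let the ball grow and pass to a convergent subsequence of these subspaces, with limit $W$.

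Let $P$ be the orthogonal projection onto $W$, and write $x'=Px$ and $x''=x-Px$. We have shown that
$$\|\mu''(\beta)-\mu''(\tilde\beta)\|\le2nM\qquad\text{for all }\beta,\tilde\beta. \tag{6}$$

*Step 2: an energy bound.* Put $u(\beta):=\mu(\beta)-P\beta$. Expanding $\|D\mu-I\|_F^2\le k$ gives
$$\|Du\|_F^2\le2\operatorname{div}''\mu'', \tag{7}$$
where $\operatorname{div}''$ is the divergence along $W^\perp$. By (6) and the divergence theorem,
$$\int_{\mathcal B}\|Du(\beta'+\beta'')\|_F^2\,d\beta''\le K\rho^{k-1} \tag{8}$$
for every $\beta'\in W$ and every ball $\mathcal B\subset W^\perp$ of radius $\rho>0$.

The integral of $\|Du\|_F^2$ over any $n$-dimensional ball of radius $\rho$ is therefore at most $K\rho^{n-1}$. By Morrey's Dirichlet growth theorem [13, Theorem 7.19], this implies
$$\|u(\beta)-u(\tilde\beta)\|\le K\|\beta-\tilde\beta\|^{1/2}\qquad\text{for all }\beta,\tilde\beta. \tag{9}$$

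*Step 3: $T$ is nearly affine where $Du$ is small.* Let
$$f_\beta(\epsilon):=T(\mathcal L\beta+\epsilon)-\mu(\beta)-P\Phi_{gm}\epsilon .$$
Apply (4) with $A=P$. Since $v_T\le v_*\le\operatorname{tr}(PC)$,
$$E\|f_\beta(\epsilon)\|^2=v_T-\operatorname{tr}(PC)-2\operatorname{tr}(Du\,CP)\le2\|C\|_F\|Du(\beta)\|_F . \tag{10}$$
The maps $f_\beta$ have a common Lipschitz constant, and the noise density is bounded below on compact sets. So for all $\rho,\theta>0$ there is $\delta>0$ such that
$$\|Du(\beta)\|_F\le\delta,\ \ \|h\|\le\rho\quad\Longrightarrow\quad\|T''(\mathcal L(\beta+h))-\mu''(\beta)\|<\theta. \tag{11}$$

*Step 4: the fibers of $\mu'$.* Given $w\in W$ and $\beta''\in W^\perp$, the equation $\mu'(\beta'+\beta'')=w$ reads
$$\beta'=w-u'(\beta'+\beta'').$$
By (9) and Brouwer's fixed point theorem it has a solution $\beta'$. Also by (9), every solution satisfies
$$\|\beta'\|\le K\big(1+\|w\|+\|\beta''\|^{1/2}\big). \tag{12}$$
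If two values of $\beta''$ are within distance 1, the distance $d$ between any corresponding solutions satisfies $d\le K(d+1)^{1/2}$, so it is bounded.

Any two points of the fiber $\{\mu'=w\}$ are thus joined by a polygon with vertices in the fiber and edges of bounded length. On this polygon $\|\mu'-w\|\le K$, with $K$ independent of $w$ and of the end points. By (3) and (9), every $\beta$ on the polygon satisfies
$$\|T'(\mathcal L(\beta+h))-w-h\|\le K\big(1+\|h\|^{1/2}\big),\qquad h\in W. \tag{13}$$
Fix $\rho$ so large that the right side is less than $\rho$ when $\|h\|=\rho$.

*Step 5: $\mu''$ is constant.* Suppose not. Then there are a unit vector $e\in W^\perp$, points $p_\pm$ and numbers $\alpha\in\mathbb R$, $\theta>0$ with $e^t\mu(p_\pm)=\alpha\pm3\theta$. Take $\delta$ from (11). We let $N\to\infty$ with all these quantities fixed.

By (12), there is a ball $X_N\subset W$ about $0$, of radius $O(\sqrt N)$, that contains all solutions $\beta'$ for $\|w\|\le\sqrt N$ and $\|\beta''\|\le2N$. Apply (8) to the balls with centers $\pm Ne$ and radius $\theta N/(2nM)$, which is at most $N$ by (6). Integrating over $X_N$ and averaging, we find points $\beta''_\pm$ in those balls with
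$$\int_{X_N}\|Du(\beta'+\beta_\pm'')\|_F^2\,d\beta'=O(N^{r/2-1}).$$

The two sets $\{\beta'\in X_N:\|Du(\beta'+\beta''_\pm)\|_F>\delta\}$ have measure $O(N^{r/2-1})$. So do their images under the uniformly Lipschitz maps $\beta'\mapsto\mu'(\beta'+\beta''_\pm)$. Hence some $w\in W$ with $\|w\|=O(N^{1/2-1/r})=o(\sqrt N)$ avoids both images. Step 4 now provides points $\beta_\pm=\beta'_\pm+\beta''_\pm$ with
$$\mu'(\beta_\pm)=w,\qquad\|\beta'_\pm\|=O(\sqrt N),\qquad\|Du(\beta_\pm)\|_F\le\delta .$$

By monotonicity, $(\mu(\beta_\pm)-\mu(p_\pm))^t(\beta_\pm-p_\pm)\ge0$. The components in $W$ contribute $o(N)$ to this product. Using (6) for the components in $W^\perp$, we get
$$0\le\pm N\,e^t\big(\mu(\beta_\pm)-\mu(p_\pm)\big)+\theta N+o(N).$$
For large $N$ it follows that $\pm(e^t\mu(\beta_\pm)-\alpha)\ge\theta$. By (11),
$$\pm\big(e^tT(\mathcal L(\beta_\pm+h))-\alpha\big)>0\qquad\text{for }\|h\|\le\rho. \tag{14}$$

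Let $\beta(s)$, $-1\le s\le1$, be the polygon of Step 4 from $\beta_-$ to $\beta_+$. On the cylinder $\{h\in W:\|h\|\le\rho\}\times[-1,1]$, define
$$F(h,s):=\Big(T'\big(\mathcal L(\beta(s)+h)\big)-w,\ \ e^tT\big(\mathcal L(\beta(s)+h)\big)-\alpha\Big).$$
When $\|h\|=\rho$, the first component has positive inner product with $h$, by (13). When $s=\pm1$, the second component has the sign of $s$, by (14). This contradicts Lemma 2.

So $\mu''$ is constant, and (7) gives $Du=0$. By (10), $f_\beta=0$ and $\operatorname{tr}(PC)=v_T\le v_*$. Hence $T(y)=P\Phi_{gm}y+\mu(0)$, and $P\Phi_{gm}$ is an MV-PURE. □

### C. Rank reduction of a smooth estimator

Fix an MV-PURE $P\Phi_{gm}$. Choose orthonormal coordinates in which $C=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ and $P$ keeps the first $r$ coordinates. Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^k$. We identify a map $G:\mathbb R^n\to\mathbb R^n$ with the estimator $G(z)$.

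With $\langle x\rangle:=(1+\|x\|^2)^{1/2}$, define the weights
$$a(x):=\langle x''\rangle\langle x\rangle^{-7/4},\qquad b(x):=\langle x\rangle^{-7/4},\qquad g_0(x):=\langle x''\rangle\langle x\rangle^{-2}.$$
They satisfy $a\le\langle x\rangle^{-3/4}$ and $a^2\le g_0\langle x\rangle^{-1/2}$.

Let $\omega$ be any product of real powers of $\langle x\rangle$ and $\langle x''\rangle$. The inequality $\langle x\rangle\le\sqrt2\langle\beta\rangle\langle x-\beta\rangle$ and its analogue for $x''$ give
$$c\,\omega(\beta)\le E\,\omega(z)\le E\big[\omega(z)\langle z-\beta\rangle^5\big]\le K\omega(\beta). \tag{15}$$

It is known that maps can be approximated in integral norms by maps of low rank (see [14] and the references there). Autoencoders likewise evade topological obstructions by failing on small sets [15]. Here we need a globally Lipschitz approximation whose statistical errors decay at prescribed rates. The fast oscillations that we use are an idea borrowed from convex integration.

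**Lemma 3** *Let $G:\mathbb R^n\to\mathbb R^n$ be smooth, with each derivative of positive order bounded. Suppose that $\partial_1G_1\ge1/2$ outside a compact set, and that $\|\partial^\alpha G''\|\le K_\alpha a$ for every multi-index $\alpha$, including $\alpha=0$. Then for every $\delta>0$ there is a smooth Lipschitz $T:\mathbb R^n\to\mathbb R^n$, with $\operatorname{rank}DT\le r$ everywhere, such that for all $\beta$*
$$\|\mu_T-\mu_G\|+\|R_T-R_G\|_F\le\delta\langle\beta\rangle^{-3},$$
$$|v_T-v_G|+E\|T(z)-G(z)\|^2\le\delta g_0(\beta).$$

*Proof. Step 1: a staircase.* We flatten the first coordinate on many thin slabs, and use the rank freed on each slab for one discarded coordinate at a time.

Put $\mathcal J:=(1/3,2/3)+\mathbb Z$, and note that $t\in\mathcal J$ implies $2t\notin\mathcal J$. Choose smooth functions on $\mathbb R$ as follows:

- $q$ is 1-periodic, has mean zero and is supported in $\mathcal J$, with $q(t)=1/2-t$ on $(0.4,0.6)$.
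- $\psi_{r+1},\dots,\psi_n$ are 1-periodic, have mean one and have disjoint supports in $(0.4,0.6)+\mathbb Z$.
- $\chi$ and $\tilde\chi$ have compact support in $(-1,1)$, with $\sum_{\ell\in\mathbb Z}\chi(t+\ell)=1$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$.

Put $\chi_\ell:=\chi(\ell+\log_2a)$ and $\tilde\chi_\ell:=\tilde\chi(\ell+\log_2a)$. These functions have compact support, on which $a/2\le2^{-\ell}\le2a$. Their derivatives are bounded uniformly in $\ell$. At most two indices $\ell$ are active at any point, and they are consecutive.

With $s:=G_1$, define
$$T^0_1:=s+\sum_\ell2^{-\ell}\tilde\chi_\ell\,q(2^\ell s),\qquad T^0_i:=G_i\quad(2\le i\le r),$$
$$T^0_j:=G_j\sum_\ell\chi_\ell\,\psi_j(2^\ell s)\quad(j>r).$$

We claim that $\operatorname{rank}DT^0\le r$. If $x$ lies in the support of no $\chi_\ell\psi_j(2^\ell s)$, then the last $k$ coordinates of $T^0$ vanish near $x$.

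Suppose instead that $x$ lies in the support of $\chi_\ell\psi_j(2^\ell s)$. Near $x$, the terms with index $\ell\pm1$ vanish by the property of $\mathcal J$, and those with more distant indices vanish because of the cutoffs. There we also have $\tilde\chi_\ell=1$ and $q(2^\ell s)=i+1/2-2^\ell s$ for a fixed integer $i$, so $T^0_1$ is constant. Among the last $k$ coordinates, only $T^0_j$ can be nonzero. Again at most $r$ coordinates vary, which proves the claim.

Each coordinate of $w^0:=T^0-G$ has the form $\sum_\ell A_\ell\,\phi(2^\ell s)$. Here $\phi$ is smooth and periodic with mean zero, $A_\ell$ is supported in $\operatorname{supp}\tilde\chi_\ell$, and $|\partial^\alpha A_\ell|\le K_\alpha a$. In particular, $\|w^0\|\le Ka$ and $T^0$ is Lipschitz.

*Step 2: the error far from the origin.* Take a smooth $\kappa:\mathbb R^n\to[0,1]$ that equals 0 for $\|x\|\le1$ and 1 for $\|x\|\ge2$. Let $\rho\ge1$ be so large that $\partial_1s\ge1/2$ for $\|x\|\ge\rho$, and put $w^1(x):=\kappa(x/\rho)w^0(x)$. By (15),
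$$E\|w^1(z)\|^2\le K\rho^{-1/2}g_0(\beta). \tag{16}$$

Let $\varphi(x)$ be one of the functions $1$, $x_i-\beta_i$ or $G_i(x)-\mu_{G,i}(\beta)$. Uniformly in $\beta$, we have $|\varphi|\le K\langle x-\beta\rangle$, and the derivatives of $\varphi$ are bounded. If $\Psi$ is a periodic fourth antiderivative of $\phi$, then
$$\phi(2^\ell s)=2^{-4\ell}\big((\partial_1s)^{-1}\partial_1\big)^4\big[\Psi(2^\ell s)\big]\qquad\text{for }\|x\|\ge\rho .$$
Insert this into the Gaussian integral $E[w^1(z)\varphi(z)]$ and integrate each term by parts four times. Since $2^{-4\ell}\le16a^4$ on the support of $A_\ell$, we obtain
$$\|E[w^1(z)\varphi(z)]\|\le K\,E\big[a(z)^5\,1_{\{\|z\|\ge\rho\}}\langle z-\beta\rangle^5\big]\le K\rho^{-3/4}\langle\beta\rangle^{-3}. \tag{17}$$
The constants in (16) and (17) do not depend on $\rho$.

*Step 3: correction near the origin.* The map $\Delta:=w^1-w^0$ is smooth and vanishes for $\|x\|\ge2\rho$. Given $\tau>0$, choose finitely many disjoint closed balls $B_i\subset\{\|x\|<2\rho\}$, with centers $x_i$ and radii at most $\tau$. Choose concentric balls $B_i^-\subset B_i^+\subset B_i$ of strictly increasing radii. By Vitali's covering theorem, we can arrange that the $B_i^-$ cover $\{\|x\|<2\rho\}$ up to measure $\tau$.

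Let $\vartheta_i:B_i\to B_i$ be smooth, equal to the identity near $\partial B_i$ and to $x_i$ on $B_i^+$. Let $\xi_i$ be a smooth function with values in $[0,1]$, equal to 1 on $B_i^-$ and supported in the interior of $B_i^+$. Define
$$T:=T^0\circ\vartheta_i+\xi_i\,\Delta(x_i)\ \text{ on }B_i,\qquad T:=T^0\ \text{ elsewhere}.$$
This map is smooth and Lipschitz. Its rank is at most 1 inside $B_i^+$ and at most $r$ elsewhere.

We have $T-G=w^1+w^2$, where $w^2:=T-T^0-\Delta$. The map $w^2$ vanishes for $\|x\|\ge2\rho$, is bounded independently of $\tau$, and is $O(\tau)$ on the balls $B_i^-$. So $\|w^2\|_{L^2}\to0$ as $\tau\to0$. The decay of the Gaussian density gives
$$E\|w^2(z)\|^2\le K_\rho\|w^2\|_{L^2}^2\langle\beta\rangle^{-6}.$$
By the Cauchy-Schwarz inequality, $\|E[w^2(z)\varphi(z)]\|\le K_\rho\|w^2\|_{L^2}\langle\beta\rangle^{-3}$.

Finally, with $w:=T(z)-G(z)$,
$$\mu_T-\mu_G=Ew,\qquad R_T-R_G=E[w(z-\beta)^t]C^{-1},$$
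$$v_T-v_G=2E[w^t(G(z)-\mu_G)]+E\|w-Ew\|^2 .$$
Since $\langle\beta\rangle^{-3}\le g_0(\beta)$, the lemma follows by taking $\rho$ large and then $\tau$ small. □

### D. Proof of Theorem 2

*Necessity.* If $k=1$, an improving $T\in\mathcal T_r$ has $\|R_T-I\|_2\le\|R_T-I\|_F<1$. Theorem 1(b) makes it an MV-PURE plus a constant, which is absurd. So $k\ge2$ is necessary in (a) and (c).

Next suppose that $J_T<J_\Phi$ everywhere, where $\Phi=P\Phi_{gm}$. In the submodel $\beta''=0$, the statistic $z'$ is sufficient for $\beta'$, and $J_\Phi=v_*$. The estimator $E[T'(y)\mid z']$ therefore has smaller mean square error than $z'$ for every $\beta'$. In dimensions one and two, a normal vector with known covariance is an admissible estimator of its mean under squared error [11]. Hence $r\ge3$ is necessary in (c).

*Sufficiency in (a).* Let $k\ge2$. We treat two choices of a weight $g$ together: $g=\langle x\rangle^{-7/8}$ for any $r$, and $g=g_0$ for $r\ge3$. In both cases $g\ge g_0$. Define
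$$f(x):=g(x)\,(x_i/\gamma_i)_{i\le r},\qquad h(x):=b(x)\,x'',\qquad G^0(x):=\big(x'-\eta f(x),\ \eta h(x)\big).$$
Thus $G^0$ shrinks the retained coordinates and restores a little of the discarded ones.

With $\nu=7/8$ for the first choice of $g$ and $\nu=2$ for the second, differentiation gives
$$\sum_{i\le r}\gamma_i\partial_if_i=g\Big(r-\nu\frac{\|x'\|^2}{\langle x\rangle^2}\Big)\ge\frac g8,\qquad\operatorname{div}''h=b\Big(k-\frac74\frac{\|x''\|^2}{\langle x\rangle^2}\Big)\ge\frac b4 .$$
The second inequality is where $k\ge2$ is used.

The sum $\|Df\|_F^2+\|Dh\|_F^2$ is $O(\langle x\rangle^{-7/4})$ for the first choice and $O(\langle x\rangle^{-2})$ for the second. In both cases it is at most $K\min(b,g)$. Expanding the squares, we find for all small $\eta>0$ that
$$\|DG^0-I\|_F^2\le k-\frac\eta4b,\qquad\operatorname{tr}\big(DG^0\,C\,(DG^0)^t\big)\le v_*-\frac\eta8g. \tag{18}$$

For any smooth Lipschitz $G$ we have $R_G=E\,DG(z)$, and the Gaussian Poincaré inequality gives $v_G\le E\operatorname{tr}(DG\,C\,(DG)^t)$. Together with Jensen's inequality and (15), this turns (18) into
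$$\|R_G-I\|_F^2\le k-c\eta\,b(\beta),\qquad v_G\le v_*-c\eta\,g(\beta) \tag{19}$$
for $G=G^0$, with $c$ independent of $\eta$.

The map $G^0$ satisfies the hypotheses of Lemma 3. Since $\langle\beta\rangle^{-3}\le b$ and $g_0\le g$, the errors in that lemma are smaller than the margins in (19) when $\delta$ is small. The resulting $T$ improves on MV-PURE. It also satisfies $\|R_T-P\|_F\le K\eta+\delta$, which proves Remark 3(d).

*Proof of (b).* Use $G^0$ with $g=\langle x\rangle^{-7/8}$ and a fixed small $\eta$. Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Put $\zeta(x):=\zeta_0(\tau\log\|x\|)$, with $\zeta(0):=1$, and
$$G^1(x):=\zeta(x)Ax+(1-\zeta(x))G^0(x).$$
Since $G^0(0)=0$ and $\|x\|\,\|\nabla\zeta\|\le K\tau$, we have
$$DG^1=\zeta A+(1-\zeta)DG^0+O(\tau).$$
By (18), the segments from $A$ to $DG^0(x)$, for $\|x\|\le1$, form a compact subset of $\mathcal U$. Fix $\tau>0$ so small that $DG^1\in\mathcal U$ on the closed unit ball. Outside that ball $G^1=G^0$. So $G^1$ satisfies (18) with $\eta$ replaced by some smaller positive number.

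For $N\ge1$, put $G(x):=NG^1(x/N)$. Then $DG(x)=DG^1(x/N)$. As $b$ and $g$ decrease with $\|x\|$, the map $G$ satisfies the same inequalities as $G^1$, and hence (19) with a smaller constant. It also satisfies the hypotheses of Lemma 3.

Moreover, $G(x)=Ax$ for $\|x\|\le Ne^{-1/\tau}$, and $\|G(x)\|\le K\|x\|$ with $K$ independent of $N$. Thus $E\|G(z)-Az\|^2\to0$ uniformly for $\beta\in B$ as $N\to\infty$. Fix a large $N$ and apply Lemma 3 with a sufficiently small tolerance.

*Sufficiency in (c).* Let $k\ge2$ and $r\ge3$, and take $G=G^0$ with $g=g_0$.

Fix $j>r$. The coordinates of $z$ are independent and $b$ is even in $z_j$. Conditioning on $|z_j|$ and on the other coordinates gives
$$\beta_jE[z_jb(z)]=E\big[b(z)\,t\tanh(t/\gamma_j)\big],\qquad t:=|\beta_jz_j| .$$
The integrand is nonnegative. The event $\{\|z-\beta\|\le2,\ |z_j|\ge|\beta_j|+1\}$ has probability at least $c$. On it, $b(z)\ge c\,b(\beta)$ and $t\tanh(t/\gamma_j)\ge c\min(t,t^2)\ge c\beta_j^2$. Summing over $j$,
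$$(\beta'')^tEh(z)\ge c\|\beta''\|^2b(\beta). \tag{20}$$

Put $H(\beta):=g_0(\beta)+\|\beta''\|^2b(\beta)$, so that $H(\beta)\ge\langle\beta''\rangle^2\langle\beta\rangle^{-2}$. Since $\|f\|^2+\|h\|^2\le K\langle x''\rangle^2\langle x\rangle^{-2}$, (15) gives $\|Ef\|^2+\|Eh\|^2\le KH$.

We have $J_\Phi=v_*+\|\beta''\|^2$. By (19) and (20),
$$J_G-J_\Phi=(v_G-v_*)-2\eta(\beta'')^tEh+\eta^2\big(\|Ef\|^2+\|Eh\|^2\big)\le(-c\eta+K\eta^2)H .$$
Fix a small $\eta$ for which the bracket is negative, and take $T$ from Lemma 3 with $\delta\le1$. Since $\|\mu_G-\beta\|\le K\langle\beta\rangle$,
$$|J_T-J_G|\le\delta g_0+K\delta\langle\beta\rangle^{-2}\le K\delta H .$$
For small $\delta$, the estimator $T$ improves on MV-PURE and has $J_T<J_\Phi$ everywhere. □

## 5. CONCLUSION

In the Gaussian linear model of full column rank, MV-PURE keeps its worst-case optimality among all Lipschitz estimators of Jacobian rank at most $r$. The two types of pseudo-unbiasedness, together with minimum variance, characterize it up to an additive constant without any assumption of linearity. Under Type 1 alone, it can be strictly improved at every parameter exactly when $n-r\ge2$.

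Theorem 2 is an existence result. We have not bounded the Lipschitz constants of its estimators, and we do not claim that they factor through $\mathbb R^r$. For $n-r\ge2$, we leave open whether a Lipschitz encoder-decoder pair of width $r$ can improve on MV-PURE.
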